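# Certified Fairness When the Parents of the Selection Variable Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent range approximation certifies the fairness of a classifier trained on selection-biased data, provided one knows which attributes drove the selection. This paper asks what can be certified if one knows only that at most $k$ of the $d$ attributes did. We solve this problem asymptotically for independent attributes and labels driven by an additive score. For balanced data and $\sqrt d\ll k\ll d$, we determine the entire trade-off between accuracy and certified statistical parity. The optimal classifier is asymptotically unique and *periodic*: it accepts and rejects alternating stripes of the score. It is the same for noiseless, probit and logistic labels. At unfairness threshold $\tau$, its advantage over guessing can be of order $1/\sqrt{\ln(1/\tau)}$, while every monotone classifier has advantage $O(\tau)$. We also obtain sharp asymptotics for unequal base rates and for $k$ proportional to $d$, and show that certifying equality of opportunity limits the advantage to $\tau$ under logistic labels.

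## 1 Introduction

Predictive models in lending, policing and healthcare are trained on whichever records were collected. If collection favors some individuals, a model can pass a fairness audit on its training data and fail on the population it serves. The CRAB framework of Zhu, Galhotra, Sabri and Salimi [1] handles this by bounding a fairness query over all *possible repairs* of the data. It then trains the most accurate classifier whose *consistent upper bound* (CUB) is at most a threshold $\tau$.

CRAB can do without external data, but it needs a set of attributes that accounts for the selection, such as the parents of the selection variable $C$. An analyst may believe that loan officers looked at only a small part of each application without knowing which part. We therefore ask: **what is the best certifiably fair classifier when only the number of parents is known?**

**Example 1.1.** In the collected data, applicants from two equally large groups meet each of $d$ criteria independently with probability $1/2$. An applicant is qualified if most criteria are met. Selection depended on the group and on at most $d^{2/3}$ criteria. We want acceptance rates in the target population to differ by at most $\tau=0.01$. Let $d\to\infty$.

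If those criteria are known, we can ignore them, and the accuracy tends to 100%. If they are unknown, the best possible accuracy tends to 72.8%. It is attained by accepting standardized scores in $[0,1.009)$, rejecting those in $[1.009,2.018)$, and repeating this pattern in both directions. Every asymptotically optimal classifier behaves this way. A classifier that never penalizes an applicant for meeting another criterion reaches only 50.5%.

We first compute the CUB for unknown parents and reduce optimization over all classifiers on $d$ attributes to a problem about the heat equation on the line. We solve that problem exactly, using a sharp comparison inequality **(Section 3)**.

We then determine when certification leaves anything better than a lottery. It does not if the classifier must be monotone, if $k/d$ reaches the fraction of latent label variance explained by the score, or if equality of opportunity is required under logistic labels **(Section 4)**.

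Section 2 gives the model and background, Section 5 evaluates the formulas, and Section 6 discusses related work.

## 2 Preliminaries and Background

| Symbol | Meaning |
|---|---|
| $\Delta,\ \Omega$ | Biased and target distributions |
| $S,\ Y,\ C$ | Binary group, label and selection variable |
| $X=(X_1,\dots,X_d)$ | Attributes with finite domains |
| $X_U$ | The attributes indexed by $U$ |
| $G,\ \varphi,\ \Phi$ | A standard normal variable, its density and its distribution function |

As in [1], we disregard sampling error. Expectations over records are under $\Delta$ unless marked otherwise, and every pair $(s,x)$ has positive probability. A classifier is any function $h(s,x)\in[0,1]$, read as an acceptance probability. Its *advantage* is
$$J(h)=4\operatorname{Cov}(h,Y).$$
This is a fixed multiple of the true positive rate minus the false positive rate, so maximizing $J$ maximizes balanced accuracy.

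**Data model.** The group shares $\pi_s>0$, a bound $B$, thresholds $b_s$, and the law of a variable $\rho\in(0,1]$ are fixed as $d$ grows.

- Given $S=s$, the attributes are independent. The *score* is $Z=\sum_i\xi_i$, where $\xi_i=\xi_i(s,X_i)$ has mean zero, $|\xi_i|\le B/\sqrt d$, and the variances sum to 1. We write $Z_U=\sum_{i\in U}\xi_i$. Unless $k=o(d)$, we also assume that the variances are equal.
- The label is $Y=\mathbf 1\{\rho Z+\sqrt{1-\rho^2}\,N>b_S\}$, where $N$ is standard normal and $N$, $\rho$, $(S,X)$ are independent.

The model is *balanced* if $\pi_0=\pi_1$ and $b_0=b_1=0$. Accuracy is then $(1+J)/2+o(1)$. Moreover, the Bayes classifier is asymptotically fair on $\Delta$, so the whole cost of certification is due to selection.

The case $\rho=1$ gives noiseless labels, and a constant $\rho<1$ gives probit labels. A standard logistic variable has the law of $2KN$, where $K$ has the Kolmogorov distribution [2]. Hence the balanced model with $\rho=(1+4K^2/a^2)^{-1/2}$ gives logistic labels, $\Pr(Y=1\mid S,X)=1/(1+e^{-aZ})$.

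Put $m_s(z)=\mathbb E[2Y-1\mid S=s,Z=z]$ and $\bar m=\sum_s\pi_s\mathbb E\,m_s(G)$. The unconstrained optimal advantage tends to
$$J_{\rm Bayes}=\sum_s\pi_s\,\mathbb E|m_s(G)-\bar m|.$$
In the balanced model, $m_0=m_1=m$ is odd almost everywhere and $\bar m=0$.

### 2.1 Background on Gaussian Smoothing

For bounded measurable $f$, let $P_tf(x)=\mathbb E f(x+\sqrt t\,G)$. Then $P_tP_u=P_{t+u}$. For $t>0$, the function $P_tf$ is real analytic, and
$$|(P_tf)'|\le\sqrt{2/(\pi t)}\;\|f\|_\infty.\tag{1}$$
We use the classical *variation diminishing property* [3, 4]: if $f$ is periodic, then $P_tf$ has no more sign changes per period than $f$, counted cyclically.

The *square wave* $e_\omega$ has period $2\pi/\omega$ and equals $1$ on $[0,\pi/\omega)$ and $-1$ on $[\pi/\omega,2\pi/\omega)$. Its Fourier series gives
$$(P_te_\omega)'(x)=\frac{4\omega}{\pi}\sum_{n\text{ odd}}e^{-n^2\omega^2t/2}\cos(n\omega x),\tag{2}$$
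where $n=1,3,5,\dots$. By Jacobi's product formula, this theta function is positive for $|\omega x|<\pi/2$. So $P_te_\omega$ oscillates between the extreme values $\pm\alpha(\omega^2t)$, where
$$\alpha(y)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\,e^{-(2j+1)^2y/2}.$$
This is the probability that Brownian motion stays in $(-\pi/2,\pi/2)$ until time $y$. It decreases continuously and strictly from 1 to 0.

Finally, we need a form of Plackett's identity [5]:
$$\operatorname{Cov}\big(f(G),m_s(G)\big)=2\varphi(b_s)\;\mathbb E\int_0^\rho (P_{1-r^2}f)'(rb_s)\,dr.\tag{3}$$
To check it, put $t=1-r^2$ and note that
$$\frac{\partial}{\partial r}\Big[\varphi(z)\,\Phi\Big(\frac{rz-b}{\sqrt t}\Big)\Big]=\varphi(b)\,\frac{z-rb}{t^{3/2}}\;\varphi\Big(\frac{z-rb}{\sqrt t}\Big).$$
Multiply by $2f(z)$ and integrate in $z$ and $r$. By (1), the integral also converges at $r=1$.

## 3 Fair Classification Under Selection Bias with Unknown Parents

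### 3.1 Consistent Range Approximation with Unknown Parents

**Definition 3.1 (Possible $k$-repairs).** A distribution $\Omega$ is a *$k$-repair* of $\Delta$ if $\Delta=\Omega(\cdot\mid C=1)$ for a selection mechanism
$$\Pr\nolimits_\Omega(C=1\mid s,x,y)=c(s,x_U)>0\qquad\text{with } |U|\le k.$$
We write $\mathrm{CUB}_k(h)$ for the supremum of the statistical parity query $|\mathbb E_\Omega[h\mid S=1]-\mathbb E_\Omega[h\mid S=0]|$ over all $k$-repairs.

The bound of [1, Section 3.1.1] extends directly to this setting.

**Proposition 3.2.** *For every classifier,*
$$\mathrm{CUB}_k(h)=\max_{|U|\le k}\ \max_{u_0,u_1}\Big|\mathbb E[h\mid S=1,X_U=u_1]-\mathbb E[h\mid S=0,X_U=u_0]\Big|.$$

*Proof.* A repair with parent set $U$ agrees with $\Delta$ given $(S,X_U)$. Its group acceptance rates are therefore averages of the displayed rates.

Conversely, let $c(s,x_U)=\prod_{i\in U}c_i(s,x_i)$, where $c_i=\varepsilon$ if $x_i$ agrees with $u_s$ and $c_i=1$ otherwise. As $\varepsilon\to0$, the repair $\Omega\propto\Delta/c$ concentrates group $s$ on $X_U=u_s$. ∎

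These extreme repairs preserve the independence of the attributes within groups and the label mechanism. Knowing that the target population has this structure would therefore not lower the bound.

We exclude $Y$ as a parent because that case leaves nothing to optimize. The same formula would force each group's true positive rate to be within the CUB of the other group's false positive rate.

**Problem 3.3.** For $\tau\in(0,1)$, call $h$ *certified* if $\mathrm{CUB}_k(h)\le\tau$. Determine the largest advantage $J^*_d(k,\tau)$ of a certified classifier, and the classifiers that attain it.

As in the training problem of [1, Section 3.2], fairness is required on every repair and predictive quality is measured on $\Delta$.

In the balanced model, two cases follow at once from the Berry–Esseen theorem. If $k=o(\sqrt d)$, then $|Z_U|\le kB/\sqrt d\to0$, so the Bayes classifier $\mathbf 1\{Z>0\}$ is eventually certified. If $k=o(d)$ and $U$ is *known*, then $\mathbf 1\{Z-Z_U>0\}$ has vanishing CUB and advantage $J_{\rm Bayes}-o(1)$.

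For larger unknown sets, consider the *striped classifier* $h_\omega=\mathbf 1\{e_\omega(Z)=1\}$. Its certificate requires no search over $U$.

**Proposition 3.4.** *Suppose $\operatorname{Var}(Z-Z_U\mid S=s)\ge T_d>0$ for both groups and all $|U|\le k$. Then, with an absolute implied constant,*
$$\mathrm{CUB}_k(h_\omega)\le\alpha(\omega^2T_d)+O\Big(B\big(\omega+T_d^{-1/2}\big)/\sqrt d\Big).$$

*Proof.* Fix $s$, $U$ and $x_U$, and let $v\ge T_d$ be the variance of $Z-Z_U$. By the nonuniform Berry–Esseen theorem [6], the distribution function of $(Z-Z_U)/\sqrt v$ differs from $\Phi(y)$ by $O(\beta/(1+|y|)^3)$, where
$$\beta=v^{-3/2}\sum_{i\notin U}\mathbb E|\xi_i|^3\le B/\sqrt{dv}.$$
On this scale, the jumps of the square wave are $\pi/(\omega\sqrt v)$ apart. Summing over them shows that $\mathbb E[e_\omega(Z)\mid s,x_U]$ is within $O(\beta(1+\omega\sqrt v))$ of $P_ve_\omega(Z_U)$. The latter has absolute value at most $\alpha(\omega^2T_d)$. Apply Proposition 3.2. ∎

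### 3.2 From $d$ Attributes to One Score

Through Proposition 4.2, assume that
$$k/\sqrt d\to\infty,\qquad k/d\to\kappa\in[0,1),\qquad T=1-\kappa.$$
Call a pair of measurable functions $f_0,f_1:\mathbb R\to[-1,1]$ *feasible* if
$$|P_Tf_1(x)-P_Tf_0(x')|\le2\tau\quad\text{for all }x,x'.\tag{4}$$
Let $V(\tau)$ be the supremum over feasible pairs of
$$\mathcal J(f_0,f_1)=\sum_s\pi_s\,\mathbb E\big[f_s(G)\,(m_s(G)-\bar m)\big].$$

A classifier may use the attributes in ways unrelated to the score. To account for this, take any sequence $h_d$ and put $F_d=2h_d-1$. In each group, consider the two measures
$$I\mapsto\mathbb E\big[\tfrac12(1\pm F_d)\mathbf 1\{Z\in I\}\mid S=s\big].$$
They sum to the law of $Z$, which converges to $N(0,1)$. By Prokhorov's theorem, along a subsequence there are functions $f_s:\mathbb R\to[-1,1]$ with
$$\mathbb E[F_d\,\psi(Z)\mid S=s]\to\mathbb E[f_s(G)\psi(G)].\tag{5}$$
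This holds for every almost everywhere continuous $\psi$ of at most exponential growth, since Hoeffding's inequality gives uniform integrability. We call $(f_0,f_1)$ a *profile* of the sequence. Along the subsequence, $J(h_d)\to\mathcal J(f_0,f_1)$.

**Proposition 3.5.** *Every profile of a sequence of certified classifiers is feasible, and $J_d^*(k,\tau)\to V(\tau)$.*

*Proof.* **Profiles are feasible.** Choose $U$ at random, independently of the record, by including each index independently with probability $p$. Take $p=k/(2d)$ if $\kappa=0$, and $p=k/d-d^{-1/4}$ otherwise. In both cases $\Pr(|U|>k)\to0$.

For each group, consider a weight $\lambda_s(U,X_U)\ge0$ with $\mathbb E[\lambda_s\mid U,S=s]=1$. Conditioning on $U$ and applying Proposition 3.2 gives
$$\big|\mathbb E[F_d\lambda_1\mid S=1]-\mathbb E[F_d\lambda_0\mid S=0]\big|\le2\tau+o(1).$$
So it suffices to find, for each $s$ and $x$, weights for which the limit of $\mathbb E[F_d\lambda_s\mid S=s]$ is arbitrarily close to $P_Tf_s(x)$. Fix a group and omit it from the notation.

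Suppose $\kappa=0$. Take $\lambda=\prod_{i\in U}(1+x\xi_i/p)$. This is eventually nonnegative, because $|\xi_i|/p\le2B\sqrt d/k\to0$. Averaging over $U$ gives
$$\mathbb E[\lambda\mid X]=\prod_i(1+x\xi_i)=\exp\Big(xZ-\tfrac{x^2}2\sum_i\xi_i^2+O(d^{-1/2})\Big).$$
The sum $\sum_i\xi_i^2$ is bounded by $B^2$ and tends to 1 in probability. Hence $\mathbb E[\lambda\mid X]-e^{xZ-x^2/2}\to0$ in $L^1$. By (5),
$$\mathbb E[F_d\lambda]\to\mathbb E\big[f(G)e^{xG-x^2/2}\big]=P_1f(x).$$

Suppose $\kappa>0$. Let $\psi$ be positive, Lipschitz, bounded, and bounded away from zero. Take $\lambda=\psi(Z_U)/\mathbb E[\psi(Z_U)\mid U]$. Write $G=G_1+G_2$, with independent centered normal summands of variances $\kappa$ and $T$. By the central limit theorem given $U$, the denominator of $\lambda$ tends to $\mathbb E\psi(G_1)$ in probability.

Given $X$, the variable $Z_U=\sum_i\mathbf 1\{i\in U\}\xi_i$ is also a sum of independent terms bounded by $B/\sqrt d$. It has mean $pZ$ and variance $p(1-p)\sum_i\xi_i^2$. Thus $\mathbb E[\psi(Z_U)\mid X]-P_{\kappa T}\psi(\kappa Z)\to0$ in probability. Since $P_{\kappa T}\psi(\kappa G)=\mathbb E[\psi(G_1)\mid G]$, equation (5) gives
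$$\mathbb E[F_d\lambda]\to\frac{\mathbb E[f(G)\psi(G_1)]}{\mathbb E\psi(G_1)}=\frac{\mathbb E[P_Tf(G_1)\,\psi(G_1)]}{\mathbb E\psi(G_1)}.$$
Take $\psi$ to be a narrow bump at $x$ plus a sufficiently small constant. The limit is then arbitrarily close to $P_Tf(x)$. This proves feasibility, and hence $\limsup J_d^*\le V(\tau)$.

**Feasible pairs are attainable.** Given a feasible pair and $\delta\in(0,1)$, put $g_s=(1-\delta)P_\delta f_s$ and $h=(1+g_S(Z))/2$. The third derivative of $g_s$ is bounded, so Lindeberg replacement gives, uniformly over $|U|\le k$ and $x_U$,
$$\mathbb E[g_s(Z)\mid s,x_U]=(1-\delta)P_{v+\delta}f_s(Z_U)+O(d^{-1/2}).$$
Here $v=\operatorname{Var}(Z-Z_U\mid s)\ge T-o(1)$. Eventually $v+\delta\ge T$, so $P_{v+\delta}f_s$ is an average of values of $P_Tf_s$. By (4), $\mathrm{CUB}_k(h)\le(1-\delta)\tau+o(1)$. Finally, $J(h)\to\mathcal J(g_0,g_1)$, which tends to $\mathcal J(f_0,f_1)$ as $\delta\to0$. ∎

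### 3.3 A Sharp Comparison Inequality

Condition (4) controls a function after smoothing for time $T$. By (3), its advantage depends on slopes at earlier times. The square wave maximizes all those slopes simultaneously. The proof adapts the zero-counting method of Kolmogorov's comparison theorem [7].

**Proposition 3.6.** *Let $|f|\le1$ and $\sup P_Tf-\inf P_Tf\le2\alpha(\omega^2T)$. Then, for all $x$ and all $0<t\le T$,*
$$|(P_tf)'(x)|\le(P_te_\omega)'(0).$$

*Proof.* Write $e=e_\omega$ and $\alpha=\alpha(\omega^2T)$. By translation, take $x=0$. Replacing $f$ by its odd part preserves $(P_tf)'(0)$ and ensures $|P_Tf|\le\alpha$.

**Reduction to periodic functions.** Let $R=\ell\pi/\omega$ for a positive integer $\ell$. Call a $2R$-periodic function $g$ *small* if $\sup|g|<1$ and $\sup|P_Tg|<\alpha$.

Fix $\theta\in(0,1)$, and let $g$ be the periodic extension of $\theta(1-|y|/R)f(y)$ from $[-R,R]$. For $|z|\le R$ and every real $y$,
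$$\big|g(y)-\theta(1-|z|/R)f(y)\big|\le|y-z|/R.$$
For $|y|\le R$ this is the Lipschitz bound on the cutoff. For $|y|>R$, the two terms have absolute values at most $(|y|-R)/R$ and $(R-|z|)/R$.

Hence $|P_Tg|\le\theta\alpha+\sqrt T/R$, so $g$ is small for large $\ell$. By dominated convergence, $(P_tg)'(0)\to\theta(P_tf)'(0)$ as $\ell\to\infty$. It therefore suffices to prove the inequality for small functions.

**If $g$ is small, $D=P_t(e-g)$ has no multiple zero.** The function $e-g$ has the sign of $e$, so it has $2\ell$ sign changes per period. The function $P_T(e-g)$ alternates in sign at the $2\ell$ extreme points of $P_Te$. By the variation diminishing property, $D$ has exactly $2\ell$ sign changes.

Suppose $D(x_0)=D'(x_0)=0$. Since $D$ is analytic and not identically zero, $x_0$ is its only zero in some interval $[x_0-\delta,x_0+\delta]$. Assume $D(x_0+\delta)>0$; the other case is symmetric. Choose a finite set of points where $D\ne0$ that exhibits all $2\ell$ sign changes. We may take it to contain $x_0\pm\delta$ and no point between them.

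Add $\varepsilon\sin(\pi(y-x_0)/R)$ to $g(y)$. For small $\varepsilon>0$, the function stays small and the signs of $D$ at the chosen points persist. The new $D$ vanishes at $x_0$ with negative derivative. It is thus positive just left of $x_0$, negative just right of $x_0$, and positive at $x_0+\delta$. This gives at least $2\ell+2$ sign changes, a contradiction.

**Comparison.** Let $g$ be small, and put
$$q=\big(P_tg(0),(P_tg)'(0)\big),\qquad \Gamma(z)=\big(P_te(z),(P_te)'(z)\big).$$
We may assume $q\ne0$. Since $\Gamma(z+\pi/\omega)=-\Gamma(z)$, the intermediate value theorem applied to $\det(q,\Gamma(z))$ gives $z$ and $\mu\ge0$ with $\Gamma(z)=\mu q$.

If $\mu\le1$, then $\mu g(\cdot-z)$ is small and $P_t(e-\mu g(\cdot-z))$ has a multiple zero at $z$. This is impossible, so $\mu>1$. By (2),
$$|(P_tg)'(0)|\le|(P_te)'(z)|\le(P_te)'(0).\qquad∎$$

### 3.4 The Optimal Certified Classifier

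In the balanced model, (2) and (3) show that the advantage of $h_\omega$ tends to
$$\Psi(\omega)=\mathbb E[e_\omega(G)m(G)]=\frac{8\omega}{\pi\sqrt{2\pi}}\;\mathbb E\sum_{n\text{ odd}}\int_0^\rho e^{-n^2\omega^2(1-r^2)/2}\,dr.\tag{6}$$

**Theorem 3.7.** *Consider the balanced model, with any law of $\rho$. Let $k/\sqrt d\to\infty$ and $k/d\to0$. For $\tau\in(0,1)$, define $\omega$ by $\alpha(\omega^2)=\tau$. Then:*

1. *$J_d^*(k,\tau)\to\Psi(\omega)$.*
2. *The limit is attained by certified striped classifiers $h_{\omega_d}$ with $\omega_d\to\omega$.*
3. *Every sequence of certified classifiers with $J(h_d)\to\Psi(\omega)$ satisfies $\mathbb E|h_d-h_\omega|\to0$.*

*Proof.* For a feasible pair, put
$$\bar f(z)=\tfrac14\big(f_0(z)+f_1(z)-f_0(-z)-f_1(-z)\big).\tag{7}$$
Applying (4) at $(x,-x)$ and $(-x,x)$ gives $|P_T\bar f|\le\tau$, and here $T=1$. Since $m$ is odd, (3) and Proposition 3.6 yield
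$$\mathcal J(f_0,f_1)=\mathbb E[\bar f(G)m(G)]=2\varphi(0)\,\mathbb E\int_0^\rho(P_{1-r^2}\bar f)'(0)\,dr\le\Psi(\omega).\tag{8}$$
The pair $(e_\omega,e_\omega)$ is feasible and gives equality. Proposition 3.5 now proves part 1.

For each fixed $\omega'>\omega$, Proposition 3.4 eventually certifies $h_{\omega'}$, and $J(h_{\omega'})\to\Psi(\omega')$. Since $\Psi$ is continuous, letting $\omega_d$ decrease slowly to $\omega$ proves part 2.

For part 3, every profile of the sequence gives equality in (8). The continuous integrand must then equal its upper bound on an interval. So, for an interval of values of $t$,
$$\int_0^\infty z\,\big(\bar f(z)-e_\omega(z)\big)\,e^{-z^2/(2t)}\,dz=0.$$
This is a Laplace transform in the variable $z^2/2$. By analyticity and uniqueness of Laplace transforms, $\bar f=e_\omega$ almost everywhere.

An average of four numbers in $[-1,1]$ equals $\pm1$ only if all four do. Thus $f_0=f_1=e_\omega$ almost everywhere. Every subsequence has a further subsequence with a profile, so (5) gives
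$$2\,\mathbb E|h_d-h_\omega|=1-\mathbb E[F_d\,e_\omega(Z)]\to0.\qquad∎$$

The stripe width $\pi/\omega$ depends only on $\tau$. It does not depend on $k$, on the attribute distributions, or on the label noise. Part 3 applies to every model class and training method: any learner that approaches the optimum must reject bands of high-scoring individuals and accept bands of low-scoring ones.

## 4 Fairness and the Extent of Selection Bias

A *lottery* is always certified: follow the unconstrained optimal classifier with probability $\tau$, and otherwise toss a fair coin. Its advantage tends to $\tau J_{\rm Bayes}$. We now determine when one can do substantially better.

Call $h$ *monotone* if changing one attribute so that $\xi_i$ increases never lowers $h$. This includes every linear model whose coefficients on the $\xi_i$ are nonnegative.

**Proposition 4.1.** *Every sequence of monotone certified classifiers has $\limsup J\le2\tau J_{\rm Bayes}$. In the balanced model, $\limsup J\le\tau J_{\rm Bayes}$, so the lottery is optimal among monotone classifiers.*

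*Proof.* We first show that profiles are nondecreasing. Fix a group and a smooth, compactly supported $\psi\ge0$. Resample $X_i$, and denote the resulting values by $\xi_i'$, $Z^i$ and $F_d^i$. Monotonicity gives $(\xi_i-\xi_i')(F_d-F_d^i)\ge0$. Therefore
$$\begin{aligned}\mathbb E[\xi_iF_d\psi(Z)]&=\tfrac12\mathbb E\big[(\xi_i-\xi_i')\big(F_d\psi(Z)-F_d^i\psi(Z^i)\big)\big]\\&\ge\tfrac12\mathbb E\big[(\xi_i-\xi_i')F_d\big(\psi(Z)-\psi(Z^i)\big)\big]\\&=\tfrac12\mathbb E\big[(\xi_i-\xi_i')^2F_d\psi'(Z)\big]+O(d^{-3/2}).\end{aligned}$$
Sum over $i$, and use $\frac12\sum_i(\xi_i-\xi_i')^2\to1$ in $L^2$. By (5), $\int f_s\,(\psi\varphi)'\le0$. So $f_s$ has a nondecreasing version.

Consequently, $P_Tf_s$ has the same infimum and supremum as $f_s$. By (4), all values of $f_0$ and $f_1$ lie in one interval of length $4\tau$. Subtracting its midpoint does not change $\mathcal J$, so $\mathcal J\le2\tau J_{\rm Bayes}$.

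In the balanced model, the function $\bar f$ of (7) is nondecreasing and $|P_T\bar f|\le\tau$. Hence $|\bar f|\le\tau$ and $\mathcal J\le\tau J_{\rm Bayes}$. ∎

Next we allow arbitrary classifiers, group shares and base rates, and let selection use a constant fraction of the attributes.

**Proposition 4.2.** *Let $\rho$ be constant, and let $\tau\to0$.*

1. *If $\kappa<\rho^2$, then*
$$V(\tau)\sim\Lambda\,c_*\,\frac{\tau^\gamma}{\sqrt{\ln(1/\tau)}},\qquad\gamma=\frac{1-\rho^2}{1-\kappa}<1,$$
*where*
$$\Lambda=\sup_{\substack{w_0,w_1>0\\w_0+w_1=2}}\sum_s\pi_se^{-b_s^2/2}w_s^\gamma,\qquad c_*=\begin{cases}\dfrac{4\sqrt T}{\pi^{3/2}\rho}\Big(\dfrac\pi4\Big)^\gamma&\text{if }\rho<1,\\[2mm]\sqrt{\pi T}/2&\text{if }\rho=1.\end{cases}$$
*Stripes with group-specific widths and offsets attain this asymptotically.*
2. *If $\kappa\ge\rho^2$, then $V(\tau)=\Theta(\tau)$. In the balanced model, $V(\tau)\sim\frac{2\tau}\pi\arcsin(\rho/\sqrt\kappa)$.*

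*Proof.* **The value of stripes.** For $f(z)=e_\omega(z-\rho b_s)$, equations (2) and (3) give
$$\operatorname{Cov}(f(G),m_s(G))=\frac{8\omega\varphi(b_s)}\pi\sum_{n\text{ odd}}\int_0^\rho e^{-n^2\omega^2(1-r^2)/2}\cos\big(n\omega(\rho-r)b_s\big)\,dr.$$
Substitute $r=\rho-y/(n\omega)^2$. The $n$th integral becomes
$$\frac{e^{-n^2\omega^2(1-\rho^2)/2}}{n^2\omega^2}\int_0^{\rho n^2\omega^2}e^{-y(\rho+r)/2}\cos\frac{yb_s}{n\omega}\,dy.$$
As $\omega\to\infty$, the last integral tends to $1/\rho$ uniformly in $n$, by domination with $e^{-y\rho/2}$.

If $\alpha(\omega^2T)=\tau$, then $e^{-\omega^2T/2}\sim\pi\tau/4$ and $\omega\sim\sqrt{2\ln(1/\tau)/T}$. For $\rho<1$, the term $n=1$ dominates. For $\rho=1$, use $\sum_{n\text{ odd}}n^{-2}=\pi^2/8$. In both cases,
$$\operatorname{Cov}(f(G),m_s(G))\sim e^{-b_s^2/2}\,\Psi(\omega),\qquad\Psi(\omega)\sim c_*\frac{\tau^\gamma}{\sqrt{\ln(1/\tau)}}.\tag{9}$$

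**Upper bounds.** For a feasible pair, the law of total covariance gives
$$\mathcal J=\sum_s\pi_s\operatorname{Cov}(f_s,m_s)+\pi_0\pi_1(\mathbb Ef_1-\mathbb Ef_0)(\mathbb Em_1-\mathbb Em_0),\tag{10}$$
with all functions evaluated at $G$. By (4), the last term has absolute value at most $\tau$. It vanishes in the balanced model.

Also by (4), the oscillations of $P_Tf_0$ and $P_Tf_1$ sum to at most $4\tau$. Bound them by $2\tau_0$ and $2\tau_1$, with $\tau_s>0$ and $\tau_0+\tau_1\le2\tau+\tau^2$. Define $\omega_s$ by $\alpha(\omega_s^2T)=\tau_s$.

Split the integral in (3) at $r=\sqrt\kappa$. For $r<\sqrt\kappa$, we have $P_{1-r^2}=P_{\kappa-r^2}P_T$. Applying (1) after subtracting a constant gives
$$|(P_{1-r^2}f_s)'|\le\tau_s\sqrt{\frac{2}{\pi(\kappa-r^2)}}.\tag{11}$$
This range is empty if $\kappa=0$. Otherwise it contributes at most $\frac{2\tau_s}\pi\arcsin\min\{1,\rho/\sqrt\kappa\}$ to the covariance. This proves the upper bounds in part 2.

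For $r\ge\sqrt\kappa$, Proposition 3.6 applies. By (6), this range contributes at most $e^{-b_s^2/2}\Psi(\omega_s)$. Hence
$$\mathcal J\le\sum_s\pi_se^{-b_s^2/2}\,\Psi(\omega_s)+O(\tau).$$
Since $\ln(1/\tau_s)\ge\ln(1/(3\tau))$, equation (9) gives the upper bound in part 1. The $O(\tau)$ term is negligible because $\gamma<1$.

**Lower bounds.** For part 1, take $\tau_s=w_s\tau$ and $f_s(z)=e_{\omega_s}(z-\rho b_s)$. This pair is feasible. Apply (9) and (10), and optimize over $w_0,w_1$.

For part 2, the lottery gives $V(\tau)\ge\tau J_{\rm Bayes}$. To obtain the balanced constant, put
$$g_M(x)=\frac2\pi\int_0^M\Big(1-\frac yM\Big)e^{Ty^2/2}\,\frac{\sin xy}{y}\,dy.$$
Applying $P_T$ removes the exponential factor and leaves a Fejér mean of the sign function. So $|P_Tg_M|\le1$. The function $g_M$ is itself bounded, since $(e^{Ty^2/2}-1)/y$ is integrable on $[0,M]$. Thus $f_0=f_1=\tau g_M$ is feasible for small $\tau$.

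For $r<\sqrt\kappa$, as $M\to\infty$,
$$(P_{1-r^2}g_M)'(0)=\frac2\pi\int_0^M\Big(1-\frac yM\Big)e^{-(\kappa-r^2)y^2/2}\,dy\ \uparrow\ \sqrt{\frac2{\pi(\kappa-r^2)}}.$$
This matches (11). Monotone convergence in (3) completes the proof. ∎

The transition occurs at $\kappa=\rho^2$, the fraction of latent label variance explained by the score. Below it, the optimum exceeds the lottery by an unbounded factor as $\tau\to0$.

For logistic labels, $\rho$ exceeds any $\rho_0<1$ with positive probability, and the integrand in (6) is positive. So (9) gives $V(\tau)=\tau^{o(1)}$ for every $\kappa<1$. Equality of opportunity behaves very differently, already at finite $d$. Write $\mathrm{TPR}_s$ and $\mathrm{FPR}_s$ for the true and false positive rates of group $s$ on $\Delta$.

**Proposition 4.3.** *Suppose the labels are logistic with slope $a>0$, and $k\ge12aB\sqrt d$. If the two groups' true positive rates under $h$ differ by at most $\tau$ on every $k$-repair, then for both $s$,*
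$$|\mathrm{TPR}_{1-s}-\mathrm{FPR}_s|\le\tau+2^{1-k}e^{a^2B^2}.$$
*In particular, $J(h)\le\tau+o(1)$ in the balanced model.*

*Proof.* Let $\mathrm{TPR}_s(x_U)$ be the true positive rate given $X_U=x_U$. The proof of Proposition 3.2 applies after conditioning on $Y=1$. Averaging over the strata of group $1-s$ then gives
$$|\mathrm{TPR}_{1-s}-\mathrm{TPR}_s(x_U)|\le\tau\qquad\text{whenever }|U|\le k.\tag{12}$$

Work in group $s$. Let $\eta=\Pr(Y=1\mid X)$, and let $Q$ be the product distribution with density $e^{-aZ}/\mathbb Ee^{-aZ}$. Since $1-\eta=e^{-aZ}\eta$,
$$\mathrm{FPR}_s=\mathbb E_Q[h\eta]\big/\mathbb E_Q[\eta].$$

Each factor of $Q$ has density at least $1-p:=e^{-2aB/\sqrt d}$. We can therefore sample $Q$ by putting each index in $U$ independently with probability $p$, drawing $X_U$ from suitable residual distributions, and drawing the other attributes from $\Delta$. This expresses $\mathrm{FPR}_s$ as a weighted average of the rates $\mathrm{TPR}_s(x_U)$. Sets with $|U|>k$ have total weight at most $\Pr(|U|>k)/\mathbb E_Q\eta$.

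Since $\mathbb E|U|\le2aB\sqrt d\le k/6$, Chernoff's bound gives $\Pr(|U|>k)\le2^{-k}$. Hoeffding's lemma gives $\mathbb Ee^{\pm aZ}\le e^{a^2B^2/2}$. By Jensen's inequality,
$$\mathbb E_Q\eta=\frac{\mathbb E[1/(1+e^{aZ})]}{\mathbb Ee^{-aZ}}\ge\tfrac12e^{-a^2B^2}.$$
Combining these bounds with (12) proves the inequality. In the balanced model, $J=\frac12\sum_s(\mathrm{TPR}_s-\mathrm{FPR}_s)+o(1)$. ∎

## 5 Numerical Illustration

The table evaluates Theorem 3.7 and Proposition 4.1 for balanced, noiseless labels and $\sqrt d\ll k\ll d$. The percentages are limiting accuracies computed from the formulas.

| $\tau$ | Stripe width $\pi/\omega$ | Known parents | Unknown parents | Unknown parents, monotone |
|---|---|---|---|---|
| 0.1 | 1.393 | 100% | 84.2% | 55% |
| 0.05 | 1.235 | 100% | 79.6% | 52.5% |
| 0.01 | 1.009 | 100% | 72.8% | 50.5% |
| 0.001 | 0.831 | 100% | 67.9% | 50.05% |

> *Key takeaway.* In this regime, knowing the parents makes certification free. Without that knowledge, substantial accuracy remains, but only for classifiers that reverse the ranking of individuals within a group.

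## 6 Related Work

The closest work is CRAB [1], from which we take possible repairs, the CUB and the constrained training problem. Proposition 3.2 is its bound maximized over parent sets. Other causal approaches study fairness under shifts or biases in a given diagram [8, 9], and Kichutkin and Marx derive an invariance–accuracy frontier for linear predictors and path-specific fairness [10]. Robust training methods protect against a prescribed family of reweightings [11, 12]. Subgroup fairness [13] also constrains many strata, but discounts each by its probability, whereas a repair can concentrate on an exponentially rare stratum. To our knowledge, no earlier work determines the optimum when only the number of selection parents is known.

A Boolean function whose mean is unchanged by fixing $k$ inputs is called correlation immune, or resilient when balanced [14]. Dachman-Soled et al. [15] show that the best correlation of a Boolean function with a bounded resilient function equals its $L^1$ distance from polynomials of degree $k$. This corresponds to $\tau=0$, where the value for majority vanishes as $k\to\infty$. The idea that a periodic function of a sum nearly resists the fixing of inputs appears in the extractors of Kamp and Zuckerman [16]. Theorem 3.7 gives the exact limiting value for every $\tau\in(0,1)$, and proves that a periodic function is the unique limiting optimum among all functions of the $d$ inputs.

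Comparison with periodic extremal functions goes back to Kolmogorov [7] and is standard for variation diminishing kernels [4, 17]. Proposition 3.6 is an instance of that method. Hölder stability estimates for the backward heat equation [18] have the same type of exponent as Proposition 4.2. Our use of the sharp comparison supplies the logarithmic factor, the constant and the optimizer for the fairness problem.

## 7 Conclusions

We determined the cost of certifying fairness without knowing which attributes drove selection. For additive scores on balanced data, statistical parity is asymptotically free when $k\ll\sqrt d$. When $\sqrt d\ll k\ll d$, it follows one explicit trade-off curve, attained only by stripes. For probit labels, the advantage falls to the order of a lottery once $k/d\ge\rho^2$. Striped decisions would be unacceptable in most applications, so these results quantify the value of documenting how data were collected.

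Our optimality results assume independent attributes within groups and measure predictive quality on the biased distribution. Dependent attributes and the exact trade-off in the window $k=\Theta(\sqrt d)$ remain open.
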